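# A Nearly Tight Memory–Mistake Tradeoff for Learning a Labeling of a Known Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors and for every weighted graph, how the number of mistakes in learning a labeling online depends on the memory of the learner. The graph is fixed and known, the labeling has cut at most $k$, every node is asked once, and memory means the bits carried between rounds. We show that (a) the price of having only $s$ bits is the largest number of nodes left outside the $s$ largest components after deleting edges of total weight $k$. With unrestricted computation, our upper and lower bounds agree up to a factor $O(\log s)$ in mistakes and a factor polylogarithmic in the number $n$ of nodes in memory. The main step is a new bound on the number of pairwise distant small cuts of a graph. We also show that (b) after a polynomial-time renaming of the nodes, a deterministic algorithm with $O(\log n)$ time per round attains the tradeoff up to polylogarithmic factors in $n$, without consulting the graph again.

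## 1. Introduction

Web pages, user accounts and genes are often classified one at a time, with a network indicating which of them are likely to share a label. When the network is very large, the predictor cannot remember everything it has been told. One then wants to know how many mistakes a given amount of memory costs, and which feature of the network sets this price.

Online prediction over a graph was studied with the perceptron in (Herbster & Pontil, 2007), and with paths and spanning trees in (Herbster et al., 2009; Cesa-Bianchi et al., 2013). The last of these gives a nearly optimal bound in terms of the resistance-weighted cut, using linear space. Sublinear space was the aim of the *graphtron* of (Pelckmans & Suykens, 2008), which remembers only the nodes on which it erred. However, it can err on a constant fraction of a path with one cut edge (Fakcharoenphol & Kijsirikul, 2008). Moreover, one record per mistake may be too much even when the number of mistakes is optimal. Memory limits have been studied for kernel perceptrons (Dekel et al., 2008), for expert advice (Peng & Rubinstein, 2023) and for PAC learning (Gonen et al., 2020). To our knowledge, no earlier result determines what a given memory can achieve on a given graph.

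We answer this question up to logarithmic factors. Let $\mathrm{Opt}(B)$ be the optimal number of mistakes with $B$ bits on labelings of cut at most $k$, and let $L$ be the deterministic optimum with unlimited memory. Let $\mathrm{frag}(k,s)$ be the largest number of nodes outside the $s$ largest components after deleting edges of total weight at most $k$. Theorem 2 shows that, for an absolute constant $C$, every graph, and all $B\ge1$ and $s\ge2$,

$$\mathrm{Opt}(B)\ \ge\ \tfrac1{26}\big(L+\mathrm{frag}(k,24B)\big),$$

$$\mathrm{Opt}\big(\lceil Cs\log s\log^3n\rceil\big)\ \le\ 3L+C\log s\cdot\mathrm{frag}(k,s).$$

A factor of order $\sqrt{\log s}$ in the second line is unavoidable (Proposition 1). The design principle of the graphtron also turns out to be universal: a deterministic learner that stores $O(B)$ of its mistakes is within a constant factor of every randomized $B$-bit learner (Theorem 3). These learners may need exponential time. Theorem 4 gives a fast one, with polylogarithmic losses in $n$.

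Consider an undirected graph on a set $\mathcal V$ of $n\ge2$ nodes, with weights $a_{ij}=a_{ji}\ge0$. For $y\in\{-1,1\}^n$, $A\subseteq\mathcal V$ and $k>0$, put

$$\mathrm{cut}(y)=\sum_{i<j:\ y_i\ne y_j}a_{ij},\qquad \partial A=\sum_{i\in A,\ j\notin A}a_{ij},\qquad \mathcal H_k=\{y:\mathrm{cut}(y)\le k\}.$$

Write $\Delta$ for the Hamming distance, and let $\mathrm{sign}(0)=1$. A set of labelings is an *$R$-cover* of a class if it has an element within distance $R$ of every member of the class. It is *$R$-separated* if all its pairwise distances exceed $R$. A maximal $R$-separated subset of a class is an $R$-cover.

An adversary fixes $y\in\mathcal H_k$ and an order of the nodes. In each round the learner receives the next node, predicts its label, and then sees the label. A *$B$-bit learner* has a state in $\{0,1\}^B$. Its prediction is an arbitrary function of the state, the node, the round number and a random seed. Its next state is an arbitrary function of these and the revealed label. The functions may depend on the graph and on $k$, and neither they nor the seed count as memory. Then $\mathrm{Opt}(B)$ is the least worst-case expected number of mistakes of such a learner.

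The number $L$ is the Littlestone dimension of $\mathcal H_k$. We use the following facts, which hold for any class of labelings (Littlestone, 1988; Ben-David et al., 2009). In the worst case a deterministic learner makes at least $L$ mistakes, and a randomized one at least $L/2$ in expectation. The Standard Optimal Algorithm, updated only when it errs, makes at most $L$ mistakes and needs to store only those.

## 2. Forgetful Graphtron Algorithm

Algorithm 1 stores its mistakes in a set $M$, and empties $M$ when it is full. It predicts by the weighted majority rule of (Littlestone & Warmuth, 1994) over a fixed set $\mathcal C$ of reference labelings. The weights are recomputed from $M$ in each round.

---

**Algorithm 1** Forgetful Graphtron

**Input:** a set $\mathcal C$ of labelings and a capacity $m$. Start with $M=\emptyset$.

**for** each node $i$ that is asked **do**

1. Predict $\hat y_i=\mathrm{sign}\big(\sum_{z\in\mathcal C}2^{-\mathrm{err}(z)}z_i\big)$, where $\mathrm{err}(z)$ counts the pairs $(j,y_j)\in M$ with $z_j\ne y_j$.
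2. Receive $y_i$. If $\hat y_i\ne y_i$, add $(i,y_i)$ to $M$.
3. If $|M|=m$, set $M=\emptyset$.

---

Its performance will be expressed through the following graph parameter.

**Definition 1 (Fragmentation)** *A $k$-partition is a partition of $\mathcal V$ in which the edges between different parts have total weight at most $k$. For an integer $s\ge1$, $\mathrm{frag}(k,s)$ is the maximum, over all $k$-partitions, of the number of nodes outside the $s$ largest parts.*

**Lemma 1 (Mistake Bound)** *Let $d\ge1$ be an integer, $|\mathcal C|\le2^d$ and $m\ge6d$. For every $z\in\mathcal C$, Algorithm 1 makes at most $6\Delta(y,z)+3d$ mistakes. Consequently, a class with Littlestone dimension $L$ and an $R$-cover of size at most $2^d$ has a deterministic learner that stores at most $6d$ of its mistakes and errs at most $6R+3\min(d,L)$ times.*

*Proof:* The resets divide the rounds into phases. Consider a phase with $t$ mistakes, in which $z$ disagrees with $e$ of the revealed labels. Each mistake multiplies the total weight by at most $3/4$. Hence $2^{-e}\le2^d(3/4)^t$, and

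$$t\le3(e+d).\tag{1}$$

A completed phase has $t=m\ge6d$, so (1) gives $t\le6e$. At most one phase is incomplete, and summing over the phases proves the first claim. For the second, use Algorithm 1 with $m=6d$ if $d<L$, and the Standard Optimal Algorithm otherwise. □

We therefore need small covers of $\mathcal H_k$. The next lemma lets us apply Definition 1 to families of sets whose boundary exceeds the budget.

**Lemma 2 (Grouping)** *Consider disjoint sets of nodes whose boundaries sum to $X$. One can select at most $(1+2X/k)s$ of them so that the unselected sets contain at most $(1+2X/k)\,\mathrm{frag}(k,s)$ nodes in total.*

*Proof:* Arrange the sets in the least possible number $g$ of groups, each of which is a single set or has total boundary at most $k$. Any two groups together have total boundary above $k$, since otherwise they could be merged. If $g\ge2$, summing over pairs of groups gives $X>gk/2$. Thus $g\le1+2X/k$ in all cases.

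If a group is a single set, select it. Any other group forms a $k$-partition together with the complement of its union. Select those of its sets which are among the $s$ largest parts of this partition. At most $\mathrm{frag}(k,s)$ nodes of the group remain unselected. □

The following theorem is the main step. It counts small cuts that are far apart, where (Karger & Stein, 1996) count all near-minimum cuts. Higher-order Cheeger inequalities (Louis et al., 2012; Lee et al., 2014) relate multiway partitions to the spectrum, but lose a square root in the expansion. The loss here is a factor $\log s$, whatever the size of the graph.

**Theorem 1 (Counting Distant Cuts)** *There is an absolute constant $C$ such that the following holds for every weighted graph, every $k>0$ and every integer $s\ge2$. If $0<R\le n$ and $R\ge C\ln s\cdot\mathrm{frag}(k,s)$, then every $R$-separated set $\mathcal P\subseteq\mathcal H_k$ satisfies*

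$$\ln|\mathcal P|\le Cs\ln s\,\ln^2(2n/R).$$

The proof passes to a subfamily in which no single label says much about the others. It then breaks the disagreement set of two random members into small pieces with little boundary. The first idea comes from correlation rounding (Barak et al., 2011; Raghavendra & Tan, 2012). The second uses min-wise hashing (Broder, 1997), repeated as in the orthogonal separators of (Chlamtáč et al., 2006).

*Proof:* Write $f=\mathrm{frag}(k,s)$. Let $\tau$ be the least positive integer for which $\ell=5+8\tau$ satisfies

$$(3/4)^{\tau-1}\le\frac1{32\,\ell s}.$$

Then $\ell=O(\ln s)$. Put $\lambda=\ln(4en/R)$ and $K=1536\,\ell s\lambda$. It suffices to show that

$$\ln|\mathcal P|>K\ln(1+n/R)\tag{2}$$

implies $R<16\,\ell f$. So assume (2).

*Choosing a subfamily.* For nonempty $\mathcal Q\subseteq\mathcal P$, let $D(\mathcal Q)$ be the expected distance between two independent uniform members of $\mathcal Q$. Choose $\mathcal Q$ to maximize

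$$\Lambda(\mathcal Q)=\ln|\mathcal Q|-K\ln\big(R+D(\mathcal Q)\big).$$

A singleton has value $-K\ln R$, and by (2) the value of $\mathcal P$ is larger. Hence $|\mathcal Q|\ge2$, and separation gives $D:=D(\mathcal Q)>R/2$.

Let $y,y'$ be independent uniform members of $\mathcal Q$, and define

$$Y=\{i:y_i\ne y_i'\},\qquad c_{ij}=\mathrm{Cov}(y_i,y_j),\qquad p_i=\Pr(i\in Y)=\tfrac12c_{ii}\le\tfrac12 .$$

Then $D=\sum_ip_i$. Call $j$ *heavy* if $p_j\ge D/(2n)$. The values $p_j$ of the heavy nodes sum to at least $D/2$.

Fix a heavy $j$, and put $\beta_{ij}=c_{ij}/c_{jj}$ and $\eta_j=\sum_i\beta_{ij}^2$. Split $\mathcal Q$ into two subfamilies according to $y_j$, with relative sizes $q\le1/2$ and $1-q$. As $y_j$ takes only two values, $\mathbb E[y_i\mid y_j]$ is affine in $y_j$ with slope $\beta_{ij}$. By the law of total variance, the size-weighted average of $D(\cdot)$ over the two subfamilies is $D-p_j\eta_j$.

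The corresponding average of $\Lambda$ is at most $\Lambda(\mathcal Q)$. Writing $H$ for the binary entropy in nats, concavity of the logarithm therefore gives

$$H(q)\ \ge\ K\ln\frac{R+D}{R+D-p_j\eta_j}\ \ge\ \frac{Kp_j\eta_j}{R+D}\ \ge\ \frac{Kp_j\eta_j}{3D}.$$

On the other hand $q\le2q(1-q)=p_j$ and $p_j\ge R/(4n)$, so

$$H(q)\le q\ln(e/q)\le p_j\ln(e/p_j)\le p_j\lambda .$$

Together these yield

$$\eta_j\le\frac{3D\lambda}{K}=\frac{D}{512\,\ell s}.\tag{3}$$

*Correlations within $Y$.* Let $\pi_{ij}=\Pr(i\in Y\mid j\in Y)$. The indicator of $i\in Y$ is $(1-y_iy'_i)/2$, so its covariance with the indicator of $j\in Y$ is

$$\tfrac14\big[(\mathbb Ey_iy_j)^2-(\mathbb Ey_i\,\mathbb Ey_j)^2\big]=\tfrac14c_{ij}\big(\mathbb Ey_iy_j+\mathbb Ey_i\,\mathbb Ey_j\big)\le\tfrac12|c_{ij}|.$$

Dividing by $p_j$ gives $\pi_{ij}\le p_i+|\beta_{ij}|$. It follows that

$$\pi_{ij}^{\tau+1}\le(3/4)^{\tau-1}p_i+16\beta_{ij}^2 .$$

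Indeed, if $|\beta_{ij}|>1/4$ the right side exceeds $1$. Otherwise $\pi_{ij}\le3/4$ and $\pi_{ij}^2\le2p_i^2+2\beta_{ij}^2\le p_i+2\beta_{ij}^2$. Summing over $i$ and using (3), we obtain for every heavy $j$

$$\sum_i\pi_{ij}^{\tau+1}\le\frac{D}{16\,\ell s}.\tag{4}$$

*Breaking $Y$ into pieces.* Draw $\tau$ infinite sequences of copies of $Y$, with all copies independent of each other and of $Y$. For a node with $p_i>0$, let $\sigma_t(i)$ be the index of the first set in sequence $t$ that contains $i$. By looking at the first set that contains $i$ or $j$, one sees that

$$\Pr\big(\sigma_t(i)=\sigma_t(j)\big)=\frac{\Pr(i\in Y\text{ and }j\in Y)}{\Pr(i\in Y\text{ or }j\in Y)}\le\Pr(i\in Y\mid j\in Y).\tag{5}$$

Divide $Y$ into pieces according to the value of $(\sigma_1,\dots,\sigma_\tau)$. Let $r=D/(8\ell s)$, and let $Z$ be the number of nodes in pieces of size at most $r$. Given that a heavy node lies in $Y$, its piece has expected size at most $r/2$, by (4) and (5). By Markov's inequality the piece has size at most $r$ with probability at least $1/2$. Hence $\mathbb EZ\ge D/4$.

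Let $X$ be the sum of the boundaries of the pieces, and let $\delta_{ij}$ be the probability that exactly one of $i,j$ lies in $Y$. An edge leaving $Y$ is cut by $y$ or by $y'$, so $\sum_{i<j}a_{ij}\delta_{ij}\le2k$. An edge contributes $a_{ij}$ to $X$ if it leaves $Y$, and $2a_{ij}$ if it joins two different pieces. By the equality in (5), the latter event has probability at most

$$\Pr(i\in Y\text{ and }j\in Y)\cdot\frac{\tau\,\delta_{ij}}{\Pr(i\in Y\text{ or }j\in Y)}\le\tau\delta_{ij},$$

and it is impossible if $p_ip_j=0$. Thus $\mathbb EX\le2k(1+2\tau)$, that is, $\mathbb E(1+2X/k)\le\ell$.

Lemma 2 gives $Z\le(1+2X/k)(f+sr)$ for every outcome. Taking expectations,

$$D/4\le\ell f+\ell sr=\ell f+D/8 .$$

Therefore $R<2D\le16\,\ell f$. □

Our lower bounds rest on one observation. Draw $y$ from any distribution and, independently, draw the order uniformly. Fix the seed of a $B$-bit learner, and fix a round that starts with $u\ge n/2$ nodes still unasked. There are at least $n/2$ such rounds. The set $U$ of unasked nodes is a uniform $u$-subset of $\mathcal V$, independent of $y$.

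In this round each state determines a vector $h\in\{-1,1\}^n$ of predictions. These vectors form a fixed set $\mathcal S$ of size at most $2^B$. Let $e(h)$ count the nodes of $U$ on which $h$ and $y$ differ. Given $y$ and the past, the next node is uniform in $U$, so

$$\Pr(\text{mistake in this round})\ \ge\ \frac1u\,\mathbb E\min_{h\in\mathcal S}e(h).\tag{6}$$

**Theorem 2 (Memory–Mistake Tradeoff)** *Consider any weighted graph and any $k>0$.*

*(a) For every integer $B\ge1$,*

$$\mathrm{Opt}(B)\ge\max\Big\{\frac L2,\ \frac{\mathrm{frag}(k,24B)}{24}\Big\}.$$

*The second of these bounds holds even when the order is uniformly random.*

*(b) For every integer $s\ge2$, some deterministic learner makes at most $3L+O(\log s)\,\mathrm{frag}(k,s)$ mistakes on every $y\in\mathcal H_k$ in every order. It stores only $O(s\log s\log^2n)$ of its mistakes, and hence $O(s\log s\log^3n)$ bits.*

*Proof:* For (b), let $R=\max\{1/2,\ C\ln s\cdot\mathrm{frag}(k,s)\}$. If $R>n$, one labeling is an $R$-cover. Otherwise Theorem 1 provides an $R$-cover of size at most $2^d$, with $d=O(s\log s\log^2n)$. Distances are integers, so the radius is in fact at most $\lfloor R\rfloor\le C\ln s\cdot\mathrm{frag}(k,s)$. Now apply Lemma 1.

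For (a), only the second bound needs proof. Put $s=24B$, $f=\mathrm{frag}(k,s)$ and $r=f/s$, and assume $f>0$. The parts $P$ of a $k$-partition attaining $f$ satisfy

$$\sum_P\min(|P|,r)\ge f.$$

Indeed, either each of the $s$ largest parts contributes $r$, or all the other parts contribute their full size. Give each part an independent uniform label. The resulting $y$ always lies in $\mathcal H_k$.

In the setting of (6), condition on $U$ and put $x_P=\min(|P\cap U|/r,\,1)$. For fixed $h$, the numbers of errors in the sets $P\cap U$ are independent, and each is at least $|P\cap U|/2$ with probability at least $1/2$. Since $1-\exp(-x/2)\ge x/3$ on $[0,1]$,

$$\mathbb E\big[\exp(-e(h)/r)\mid U\big]\le\prod_P\frac{1+\exp(-x_P/2)}2\le\exp\Big(-\frac16\sum_Px_P\Big).$$

Summing over $h\in\mathcal S$ and applying Jensen's inequality gives

$$\mathbb E\Big[\min_{h\in\mathcal S}e(h)\,\Big|\,U\Big]\ge\frac16\sum_P\min(|P\cap U|,r)-rB.$$

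Now $\min(|P\cap U|,r)\ge\frac{|P\cap U|}{|P|}\min(|P|,r)$, and $\mathbb E|P\cap U|=|P|u/n$. Consequently

$$\mathbb E\min_{h\in\mathcal S}e(h)\ge\frac{uf}{6n}-\frac f{24}\ge\frac{uf}{12n}.$$

By (6), each of at least $n/2$ rounds has mistake probability at least $f/(12n)$. This holds for every seed, so some $y$ forces $f/24$ mistakes in expectation. □

The factor $\log s$ arises only when covers are compared with fragmentation. With the right cover, storing mistakes loses just a constant factor in the number of mistakes. This parallels the role of covers in learning under a known distribution (Benedek & Itai, 1991).

**Theorem 3 (Storing Mistakes Suffices)** *Let $\mathcal H$ be any nonempty class of labelings, and define $\mathrm{Opt}(B)$ with $\mathcal H$ in place of $\mathcal H_k$.*

*(a) $\mathcal H$ has a cover of radius $32(\mathrm{Opt}(B)+B+2)$ with fewer than $2^{B+2}$ elements.*

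*(b) Some deterministic learner stores at most $6(B+2)$ of its mistakes and errs at most $582\,\mathrm{Opt}(B)$ times on $\mathcal H$.*

*Proof:* Put $d=B+2$ and $R=32(\mathrm{Opt}(B)+d)$. Let $\mathcal P$ be a maximal $R$-separated subset of $\mathcal H$. Suppose that $|\mathcal P|\ge2^d$, and draw $y$ uniformly from $\mathcal P$ in the setting of (6).

Fix $h\in\mathcal S$. At most one member of $\mathcal P$ is within distance $R/2$ of $h$. For each other member, $e(h)$ is hypergeometric with mean above $R/4$. The Chernoff bound, which remains valid without replacement (Hoeffding, 1963), shows that $e(h)\le R/8$ then has probability at most $\exp(-R/32)\le2^{-d}$. A union bound gives

$$\Pr\Big(\min_{h\in\mathcal S}e(h)\le R/8\Big)\le2^B\cdot2\cdot2^{-d}=\frac12 .$$

By (6), every $B$-bit learner makes at least $\frac n2\cdot\frac R{16n}>\mathrm{Opt}(B)$ mistakes in expectation. This contradiction proves (a).

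For (b), recall that $L\le2\,\mathrm{Opt}(B)$. If $L\le d$, use the Standard Optimal Algorithm. Otherwise $d\le2\,\mathrm{Opt}(B)$, and Lemma 1 gives at most $6R+3d\le582\,\mathrm{Opt}(B)$ mistakes. □

We now evaluate the bounds on some unweighted topologies. Consider first a path and an integer $k<n$. Cutting it into $k+1$ nearly equal intervals shows that $\mathrm{frag}(k,s)\ge n/4$ for $s\le k/2$, whereas $\mathrm{frag}(k,k+1)=0$. So a learner with at most $k/48$ bits makes $\Omega(n)$ mistakes, while $k\cdot\mathrm{polylog}(n)$ bits give $O(L)$ mistakes.

Next, consider a square grid and $8s\le k\le n$. It contains $2s$ disjoint squares of side $\lfloor\min(k/(8s),\sqrt{n/(8s)})\rfloor$, whose boundaries sum to at most $k$. Conversely, the isoperimetric inequality $\partial A\ge\sqrt{|A|}$ for $|A|\le n/2$ gives $\sum\sqrt{|P|}\le2k$, where the sum runs over all parts of a $k$-partition except the largest. Each part outside the $s$ largest thus has $\sqrt{|P|}\le2k/s$, and these parts hold at most $4k^2/s$ nodes. Hence

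$$\mathrm{frag}(k,s)=\Theta\big(\min(n,k^2/s)\big).$$

Also $L\le\log_2|\mathcal H_k|=O(k\log n)$. For $\mathrm{polylog}(n)\le B\le k/192$, the optimal number of mistakes on the grid is therefore $\min(n,k^2/B)$ up to logarithmic factors.

Thirdly, consider the $N$-dimensional hypercube with $k=n/2$. The isoperimetric inequality $\partial A\ge|A|\log_2(n/|A|)$ gives $\mathrm{frag}(k,s)\le n/\log_2s$. The $N$ coordinate labelings lie in $\mathcal H_k$ and are $n/4$-separated. If the factor $C\ln s$ in the hypothesis of Theorem 1 could be replaced by $o(\log s)$, then $R=n/4$ would be admissible for some fixed $s$, and $N$ would be bounded. So this factor is optimal in Theorem 1.

In Theorem 2 the memory has polylogarithmic slack. A weighted example shows that an unbounded factor is needed even so.

**Proposition 1 (A Loss Is Necessary)** *For every integer $r\ge2$ there is $\gamma>0$ with the following property. For every integer $s\ge8$ and all large $N$, there are a weighted graph on $n=2^N$ nodes and a budget $k$ such that*

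$$L+\mathrm{frag}(k,s)\le53\,n\sqrt{r/\ln s}\qquad\text{and}\qquad\mathrm{Opt}(N^{r-1})\ge\gamma n .$$

*Proof:* Let $\mathcal V=\{-1,1\}^N$, $\varepsilon=1/\ln s$ and $k=n\sqrt{r\varepsilon}$. Draw $x$ uniformly, and obtain $x'$ by flipping each coordinate independently with probability $\varepsilon$. Use the transition probabilities between distinct nodes as edge weights. Then

$$\mathrm{cut}(y)=\frac n2\Pr(y_x\ne y_{x'})=\frac n4\sum_I\hat y(I)^2\big(1-(1-2\varepsilon)^{|I|}\big),\tag{7}$$

where $\hat y(I)$ is the Fourier coefficient of the monomial $\chi_I$. We use two consequences of hypercontractivity (O'Donnell, 2014, Section 9.5). Every nonempty set $A$ satisfies $\Pr(x'\in A\mid x\in A)\le(|A|/n)^{\varepsilon}$. Every polynomial $p$ of degree at most $r$ satisfies $\|p\|_1\ge e^{-r}\|p\|_2$ under the uniform measure.

By the first fact, $\partial A\ge|A|/2$ whenever $|A|\le n/s$. Hence $\mathrm{frag}(k,s)\le4k$.

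By (7), every $y\in\mathcal H_k$ has Fourier weight at most $8k/n$ on degrees at least $1/\varepsilon$. It therefore differs from the sign of its lower-degree part on at most $8k$ nodes. Signs of polynomials of degree below $1/\varepsilon$ have VC dimension polynomial in $N$, so by Sauer's lemma there are $2^{o(n)}$ of them. Algorithm 1 with this cover shows that $L\le48k+o(n)$. This proves the first claim.

Let $J=\binom Nr$, let $g\in\mathbb R^J$ be standard Gaussian, and put $p=\sum_{|I|=r}g_I\chi_I$ and $y=\mathrm{sign}(p)$. The unit vectors $\phi(x)=J^{-1/2}(\chi_I(x))_{|I|=r}$ satisfy $\mathbb E\|\phi(x)-\phi(x')\|^2\le4r\varepsilon$. A random hyperplane separates two unit vectors with probability at most half their distance. So $\mathbb E\,\mathrm{cut}(y)\le k/2$, and $y\in\mathcal H_k$ with probability at least $1/2$.

Put $\eta=e^{-2r}/16$ and fix a labeling $z$. If $\Delta(y,z)\le\eta n$, the Cauchy–Schwarz inequality gives

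$$\sum_{|I|=r}g_I\hat z(I)=\mathbb E_x[p(x)z_x]\ge\|p\|_1-2\sqrt\eta\,\|p\|_2\ge\tfrac12e^{-r}\|g\|.$$

Since $\sum_I\hat z(I)^2=1$, this confines $g/\|g\|$ to a spherical cap of measure at most $\exp(-2\eta J)$. Every $\eta n$-cover of $\mathcal H_k$ thus has at least $\frac12\exp(2\eta J)$ elements. For $B=N^{r-1}$ and large $N$, this exceeds $2^{B+2}$. Theorem 3(a) then gives $32(\mathrm{Opt}(B)+B+2)>\eta n$, and we may take $\gamma=\eta/64$. □

## 3. Ranked Graphtron Algorithm

Algorithm 1 may sum over exponentially many labelings. For a fast alternative, we compress the graph into an ordering of its nodes.

**Definition 2 (Cut Tree)** *A weighted tree $T$ whose vertices include $\mathcal V$ is a cut tree of quality $\alpha\ge1$ if, for every labeling $y$ of $\mathcal V$, the least cut in $T$ of an extension of $y$ lies between $\mathrm{cut}(y)$ and $\alpha\,\mathrm{cut}(y)$.*

Such trees originate in (Räcke, 2002). By (Hajiaghayi, 2026, Theorem 1), every weighted graph has one of quality $O(\log n)$. The same theorem constructs one of quality $O(\log n\log\log n)$ in deterministic polynomial time for rational weights. A graph that is itself a tree has $\alpha=1$.

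Number the nodes of $\mathcal V$ from $0$ to $n-1$ in the order of first visit by a depth-first traversal of $T$. The *key* of a node is its number, written with $b=\lceil\log_2n\rceil$ bits. This linearization is that of (Herbster et al., 2009), applied to a cut tree in place of a spanning tree. Algorithm 2 sees only keys. It grows a binary trie when it errs, in the manner of the context trees of (Dekel et al., 2009).

---

**Algorithm 2** Ranked Graphtron

**Input:** a capacity $m$. Start with a trie consisting of one leaf, labeled $+1$.

**for** each node $i$ that is asked **do**

1. Follow the key of $i$ from the root to a leaf, and predict the label of that leaf.
2. Receive $y_i$. After a mistake at depth less than $b$, give the leaf two children, both labeled $y_i$. After a mistake at depth $b$, relabel the leaf with $y_i$.
3. After every $m$-th mistake, return to the initial trie.

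---

The trie has $O(m)$ vertices. Its shape, its labels and the mistake counter can be encoded in $O(m)$ bits. Stored with pointers, it takes $O(m)$ words, and a round takes $O(\log n)$ time.

**Theorem 4 (Efficient Mistake Bound)** *Let the keys come from a cut tree of quality $\alpha$. For every $k>0$, every $y\in\mathcal H_k$, every order and every integer $s\ge1$ with $m\ge60\,\alpha sb$, Algorithm 2 makes at most*

$$30\,\alpha\big(\mathrm{frag}(k,s)+sb\big)$$

*mistakes. In particular, for an integer $B\ge1$ and $m=\lceil1440\,\alpha bB\rceil$, it makes at most*

$$720\,\alpha\,\mathrm{Opt}(B)+30\,\alpha b\min(24B,L)=O(\alpha\log n)\,\mathrm{Opt}(B)$$

*mistakes, simultaneously for all $k$.*

*Proof:* We first approximate $y$ by a labeling with few changes along the keys. Extend $y$ to $T$ with cut at most $\alpha k$, and delete the tree edges whose ends have different labels. For each resulting component $F$, Definition 2 shows that $\partial(F\cap\mathcal V)$ is at most the weight of the tree edges leaving $F$. These boundaries therefore sum to at most $2\alpha k$. By Lemma 2 we can select between $1$ and $5\alpha s$ components that contain all but $5\alpha\,\mathrm{frag}(k,s)$ nodes of $\mathcal V$.

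Grow the selected components into regions by repeatedly absorbing an adjacent unselected component. Give each region the label of its selected component, and let $z$ be the induced labeling of $\mathcal V$. Then

$$\Delta(y,z)\le5\alpha\,\mathrm{frag}(k,s).$$

At most $5\alpha s-1$ tree edges join different regions, and the traversal crosses each of them twice. So $z$ changes at most $2(5\alpha s-1)$ times along the keys.

Call a prefix *mixed* if $z$ takes both values on the nodes whose keys begin with it. A mixed prefix has length less than $b$ and is shared by two consecutive keys at which $z$ changes. The number $I$ of mixed prefixes thus satisfies $I+1\le d$, where $d=10\,\alpha sb$.

Consider a phase between resets in which $z$ disagrees with $e$ revealed labels. Call a mistake at node $i$ *excused* if $y_i\ne z_i$ or if the leaf used is mixed. A mixed leaf is split at its first mistake, so at most $e+I$ mistakes are excused.

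Every mistake erases one leaf label and writes at most two. An unexcused mistake erases a label that disagrees with $z_i$. The labels it writes agree with $z$ on all nodes below them. Hence each unexcused mistake erases either the initial label or a label written by an excused mistake, and there are at most $1+2(e+I)$ unexcused mistakes.

The phase therefore has at most $3(e+d)$ mistakes, which is (1). Since $m\ge6d$, summing over phases as in Lemma 1 gives at most $6\Delta(y,z)+3d$ mistakes. This is the first bound.

The parts of a $k$-partition can be labeled arbitrarily within $\mathcal H_k$, so there are at most $L$ of them. Thus $L\ge1$ and $\mathrm{frag}(k,L)=0$. For $s=\min(24B,L)$, Theorem 2(a) now gives $\mathrm{frag}(k,s)\le24\,\mathrm{Opt}(B)$ and $s\le2\,\mathrm{Opt}(B)$. The second bound follows. □

## 4. Discussion

We list the consequences and the limits of these results.

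1. The mistakes of a learner have two sources. The term $L$ is the cost of discovering the labeling, and $\mathrm{frag}(k,s)$ is the cost of being unable to retain it. Up to logarithmic factors, the hardest labelings to retain are obtained by cutting the graph into pieces and labeling the pieces independently.

2. Up to a constant factor in mistakes and a factor $O(\log n)$ in bits, nothing is gained from randomization or from remembering anything other than past mistakes. This holds for every class of labelings when computation is unrestricted.

3. Algorithm 2 needs neither the graph nor $k$ while it runs, provided that nodes are asked by their keys. Computing the keys requires the whole graph in advance. We do not claim sublinear space for this step, and growing graphs are not covered.

4. Algorithms 1 and 2 tolerate noise. Their analysis depends on the revealed labels only through the number of disagreements with the comparison labeling $z$. Flipping $\nu$ labels therefore adds at most $6\nu$ to their bounds.

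Two questions remain open. The best possible factor in Theorem 2(b) lies between $\sqrt{\log s}$ and $\log s$, and we do not know its order. We also do not know whether a polynomial-time learner with polylogarithmic memory overhead can achieve a mistake factor that depends on $s$ alone.
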